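# On maximal function spaces for second-order conditions in unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ginchev, Guerraggio and Rocca asked for which classes of functions the second-order test with lower Peano derivatives is sufficient for a strict local minimum. We answer this question for all Fréchet spaces that embed continuously in $C(\mathbb R^N)$, $N\ge2$, and are closed under averaging over isometries. Exactly two such spaces are maximal: the functions with locally bounded Laplacian, and the functions with locally bounded trace-free Hessian. Every such space contained in neither of them contains a counterexample. If the space is also closed under linear changes of variables, the test is valid precisely when all its elements are locally $C^{1,1}$. For the test of Ben-Tal and Zowe, with finite Peano derivatives, there is one maximal space, the Zygmund class of order two.

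**Keywords** Peano derivative · $C^{1,1}$ function · ℓ-stable function · Isolated minimizer of order 2 · Invariant function space · Zygmund class

**Mathematics Subject Classification** 49K10 · 26B05 · 46E10

## 1 Introduction and preliminaries

A directional optimality condition examines a function on one ray at a time. Some regularity is needed to pass from the rays to a whole neighbourhood, and much work has gone into weakening it. We ask where this process has to end.

Throughout, $N\ge2$. We write $S$ for the Euclidean unit sphere of $\mathbb R^N$, $B(x,r)$ for a closed ball, and $B_r=B(0,r)$. Symmetric matrices carry the Frobenius scalar product, and $A[x]=\langle Ax,x\rangle$. For $f:\mathbb R^N\to\mathbb R$ put

$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t,\qquad
\underline f'^{\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.$$

When both lower limits are finite limits, the second is the Peano derivative $f''_P(x;h)$. A point $x$ is an *isolated minimizer of order 2* if $f(y)\ge f(x)+c\|y-x\|^2$ near $x$ for some $c>0$.

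We say that a class of functions has property (P), or (BZ), if the corresponding implication below holds for each of its members $f$ at each point $x$.

**(P)** If every $h\in S$ satisfies either $f^\ell(x;h)>0$, or $f^\ell(x;h)=0$ and $\underline f'^\ell_P(x;h)>0$, then $x$ is a strict local minimizer.

**(BZ)** If the Fréchet derivative $f'(x)$ is zero and $f''_P(x;h)\in(0,+\infty)$ for every $h\in S$, then $x$ is a strict local minimizer.

Ginchev, Guerraggio and Rocca [6] posed the problem of finding the classes with property (P). The basic positive results are the following.

**Theorem 1** ([4, Theorem 3.2]) *The implication (BZ) holds at $x$ if $f$ is Fréchet differentiable near $x$ and $\|f'(y)-f'(x)\|\le K\|y-x\|$ there.*

**Theorem 2** ([6, Theorem 2]) *The class $C^{1,1}_{\rm loc}$ has property (P).*

Bednařík and Pastor call $f$ *ℓ-stable at $x$* if, for some $K$ and all $y$ near $x$,

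$$|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|,\qquad\forall h\in S.\tag{1}$$

**Theorem 3** ([1, Theorem 6]) *Suppose that $f$ is ℓ-stable at $x$ and continuous near $x$. If $f^\ell(x;\cdot)=0$ and $\underline f'^\ell_P(x;\cdot)>0$ on $S$, then $x$ is an isolated minimizer of order 2.*

The continuity assumption was later removed [2]. Two other classes proposed for second-order conditions turned out to coincide with the $C^{1,1}$ functions [3] and the ℓ-stable functions [9]. Ivanov [7] derived Theorem 3 from a criterion in terms of Hadamard derivatives. That criterion applies to every function, but it lets the direction vary in the limit.

The negative results known to us are individual examples, such as the $C^1$ function $|x_2-x_1^{4/3}|^{3/2}$ in [7, Example 2]. An example excludes only the classes that contain it. Our aim is to construct a counterexample inside an arbitrary space of the following kind, whenever one exists.

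Let $G$ be the group of isometries of $\mathbb R^N$. For a compactly supported finite signed Borel measure $\mu$ on $G$, put $f_\mu(x)=\int_Gf(gx)\,d\mu(g)$.

**Definition 1** An *invariant space* is a Fréchet space $X$, continuously embedded in $C(\mathbb R^N)$, such that $f_\mu\in X$ for every $f\in X$ and every such $\mu$. Here $C(\mathbb R^N)$ has the topology of locally uniform convergence.

Thus the elements of $X$ may be translated, rotated, reflected and mollified. By Minkowski's inequality, the usual isotropic Banach spaces of Hölder, Sobolev and Besov type qualify whenever they embed in $C(\mathbb R^N)$, and so do their local versions. We do not assume that $X$ admits dilations or cut-offs, or that it contains any particular function.

Let $E_1$ consist of the multiples of the identity matrix $I$, and $E_2$ of the trace-free symmetric matrices. Let $\pi_1,\pi_2$ be the orthogonal projections onto them. With derivatives in the sense of distributions, set

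$$\mathcal H_i=\{f\in C(\mathbb R^N):\pi_iD^2f\in L^\infty_{\rm loc}\},\qquad i=1,2.$$

So $\mathcal H_1$ is defined by a bound on $\Delta f$, and $\mathcal H_2$ by a bound on $D^2f-\frac1N(\Delta f)I$. Their intersection is $C^{1,1}_{\rm loc}$. Next put

$$e(f;x,r)=r^{-2}\min_{\deg P\le2}\ \max_{B(x,r)}|f-P|,$$

where $P$ runs over polynomials. Let $\mathcal Z$ consist of the continuous $f$ for which $e(f;x,r)$ is bounded when $0<r\le1$ and $x$ stays in a compact set. This is the local Zygmund class of order two; see [8] for equivalent descriptions. With their natural seminorms, $\mathcal H_1$, $\mathcal H_2$ and $\mathcal Z$ are invariant spaces.

We will prove (Theorems 4 and 5) that, for every invariant space $X$,

$$X\text{ has (P)}\iff X\subset\mathcal H_1\ \text{ or }\ X\subset\mathcal H_2,\qquad\qquad X\text{ has (BZ)}\iff X\subset\mathcal Z.$$

The search for a largest space invariant under a group has a precedent in the theorem of Rubel and Timoney on the Bloch space [11]. Our positive implications end with the compactness argument of [1,6]. The converse implications are the main contribution. They combine rescaling arguments of a kind familiar in elliptic regularity (cf. [13]) with gliding hump constructions.

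## 2 Main results

Constants $C$ depend only on $N$. Constants $K$ may depend on the fixed data, but not on the running parameters $n$ and $t$. We denote by $\varphi_r$ a standard mollifier supported in $B_r$.

**Lemma 1** *Let $X$ be an invariant space. Let the measures $\mu_n$ have bounded total variations and supports in one compact subset of $G$. If $\{f_n\}$ is bounded in $X$, or tends to zero in $X$, then the same is true of $\{(f_n)_{\mu_n}\}$.*

*Proof* Let $\mathcal M$ be the Banach space of measures on that compact set. The bilinear map $(f,\mu)\mapsto f_\mu$ is continuous from $X\times\mathcal M$ to $C(\mathbb R^N)$. By the closed graph theorem it is separately continuous into $X$. Hence it is jointly continuous [12, Theorem 2.17]. □

The next two estimates are of classical type. For the first see [8], and for estimates related to the case $i=2$ of the second see [10]. We prove them in the form needed here.

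**Lemma 2** *Let $u$ be continuous on $B_3$, with $|u|\le1$ and $e(u;y,r)\le1$ whenever $B(y,r)\subset B_3$. Then $u$ is $C$-Lipschitz on $B_1$.*

*Proof* Fix $y\in B_1$. For $k\ge0$, let $P_k$ be a best approximation of $u$ of degree at most two on $B(y,2^{1-k})$. Then $|P_0|\le5$ on $B(y,2)$, and $|P_{k+1}-P_k|\le5\cdot4^{-k}$ on $B(y,2^{-k})$.

By equivalence of norms on polynomials and scaling, $\|\nabla(P_{k+1}-P_k)\|\le C2^{-k}$ on the latter ball. Summing, we get $\|\nabla P_k\|\le C$ on $B(y,2^{1-k})$. If $2^{-k}<\|z-y\|\le2^{1-k}$, it follows that

$$|u(z)-u(y)|\le C\|z-y\|+2\cdot4^{1-k}\le(C+8)\|z-y\|.\qquad\square$$

**Lemma 3** *Let $i\in\{1,2\}$. Let $u$ be continuous on $B_2$, with $|u|\le1$ and $\|\pi_iD^2u\|\le1$ in its interior. Then $u$ is $C^1$ in the interior, and for each $r\in(0,1]$ there is $M_r\in E_i^\perp$ such that*

$$\|\nabla u(y)-\nabla u(0)-2M_ry\|\le Cr,\qquad\forall y\in B_r.\tag{2}$$

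*In particular, $\mathcal H_i\subset\mathcal Z$.*

*Proof* Let $F=\pi_iD^2u$ inside $B_2$ and $F=0$ outside. Inside $B_2$ we have $\sum\partial_j\partial_kF_{jk}=c_i\Delta^2u$, where $c_1=1/N$ and $c_2=1-1/N$. Let $\Phi$ be the standard fundamental solution of $\Delta^2$, and put

$$v=c_i^{-1}\sum_{j,k}(\partial_j\partial_k\Phi)*F_{jk}.$$

The third derivatives of $\Phi$ are smooth off the origin and homogeneous of degree $1-N$. Thus $v$ is $C^1$, and $|v|\le C$ on $B_2$. The function $u-v$ is biharmonic inside $B_2$. It is therefore smooth there, and $\|D^2(u-v)\|\le C$ on $B_1$.

Write $v=v_1+v_2$, where $v_1$ comes from the restriction of $F$ to $B_{2r}$. On $B_r$,

$$\|\nabla v_1\|\le C\int_{B_{3r}}\|z\|^{1-N}dz\le Cr,\qquad
\|D^3v_2\|\le C\int_{\|z\|\ge r}\|z\|^{-1-N}dz\le\frac Cr.$$

Hence (2) holds with $M=\frac12D^2v_2(0)$ in place of $M_r$. Integrating this estimate against $\nabla\varphi_r$ gives $\|(D^2u*\varphi_r)(0)-2M\|\le C$. So $\|\pi_iM\|\le C$, and we may take $M_r=M-\pi_iM$.

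For the last assertion, apply (2) to multiples of translates of a function in $\mathcal H_i$ and integrate along segments. □

When the base point $x$ is understood, we write

$$f_t(y)=\frac{f(x+ty)-f(x)}{t^2}.$$

The hypothesis of (P) is equivalent to

$$\liminf_{t\downarrow0}f_t(h)>0,\qquad\forall h\in S.\tag{3}$$

**Proposition 1** *Assume (3) and one of the following conditions:*

(a) *$f\in\mathcal H_1\cup\mathcal H_2$;*

(b) *$f\in\mathcal Z$, and $\limsup_{t\downarrow0}f_t(h)<+\infty$ for every $h\in S$.*

*Then $x$ is an isolated minimizer of order 2.*

*Proof* It suffices to show that the functions $f_t|_S$ have a common Lipschitz constant $K$ for small $t$. Indeed, if the conclusion fails, there are $t_n\downarrow0$ and $h_n\to h$ in $S$ with $f_{t_n}(h_n)<1/n$. Then $f_{t_n}(h)<1/n+K\|h-h_n\|$, contrary to (3).

(a) The function $f$ is $C^1$, so (3) forces $\nabla f(x)=0$. By Lemma 3,

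$$f_t(y)=M_t[y]+g_t(y),\qquad M_t\in E_i^\perp,$$

where $g_t(0)=0$ and $g_t$ is $K$-Lipschitz on $B_1$. If $i=2$, then $M_t[\cdot]$ is constant on $S$ and we are done.

If $i=1$, we claim that $M_t$ stays bounded as $t\downarrow0$. Otherwise $\|M_{t_n}\|\to\infty$ and $M_{t_n}/\|M_{t_n}\|\to M$ for some $t_n\downarrow0$. The matrix $M$ is nonzero and trace-free, so $M[h]<0$ for some $h\in S$. Then $f_{t_n}(h)\to-\infty$, contrary to (3).

(b) Let $P_t$ be a best approximation of $f_t$ of degree at most two on $B_3$. Since $e(f_t;y,r)=e(f;x+ty,tr)$, Lemma 2 shows that the functions $f_t-P_t$ are uniformly bounded and uniformly Lipschitz on $B_1$ for small $t$.

For each $y\in B_1$, the value $f_t(y)$ stays bounded as $t\downarrow0$, and hence so does $P_t(y)$. Finitely many of these values determine $P_t$. Its coefficients therefore stay bounded. □

We turn to the counterexamples for (P). The first step extracts, from a single function outside $\mathcal H_i$, small elements of $X$ with any prescribed Hessian in $E_i$.

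**Lemma 4** *Let $X\not\subset\mathcal H_i$ be an invariant space, and let $A\in E_i$. There are even $C^\infty$ functions $w_n$, tending to zero in $X$, such that*

$$D^2w_n(0)=2A,\qquad|w_n(x)-w_n(0)|\le K\|x\|^2\quad\forall x\in B_1.\tag{4}$$

*Proof* Take $u\in X\setminus\mathcal H_i$. After a translation, $\pi_iD^2u$ belongs to $L^\infty$ on no neighbourhood of $0$. The functions $u_n=u*\varphi_{1/n}$ are bounded in $X$ by Lemma 1. Moreover,

$$\Theta_n:=\max_{x\in B_1}(1-\|x\|)^2\|\pi_iD^2u_n(x)\|\to\infty,$$

since a bounded subsequence would make $\pi_iD^2u$ bounded inside $B_{1/2}$. Let the maximum be attained at $x_n$, and put

$$d_n=1-\|x_n\|,\qquad\rho_n=d_n/4,\qquad v_n=\frac{d_n^2}{\Theta_n}\,u_n(x_n+\cdot).$$

Then $v_n\to0$ in $X$, and $H_n=\pi_iD^2v_n(0)$ has norm one. By maximality, $\|\pi_iD^2v_n\|\le4$ on $B_{2\rho_n}$. For large $n$ we also have $|v_n|\le\rho_n^2$ on $B_1$. Hence

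$$|v_n(x)-v_n(0)|\le2\|x\|^2\qquad\text{if }\rho_n\le\|x\|\le1.\tag{5}$$

Apply Lemma 3 to $v_n(\rho_n\cdot)/(4\rho_n^2)$. For each $0<r\le\rho_n$ it gives $M_{n,r}\in E_i^\perp$ with

$$|v_n(x)-v_n(0)-\langle\nabla v_n(0),x\rangle-M_{n,r}[x]|\le Cr^2\qquad\text{if }\|x\|=r.\tag{6}$$

We remove the uncontrolled terms in (6) by averaging. With $dR$ the Haar probability measure on $O(N)$, define

$$k_n(R)=2(\dim E_i)\langle A,R^TH_nR\rangle,\qquad w_n(x)=\int k_n(R)\,v_n(Rx)\,dR.$$

The weights $k_n$ are uniformly bounded, so $w_n\to0$ in $X$. Since $k_n(-R)=k_n(R)$, the function $w_n$ is even and the averaging annihilates linear functions. We claim that

$$\int k_n(R)R^TH_nR\,dR=2A,\qquad\int k_n(R)R^TMR\,dR=0\quad\forall M\in E_i^\perp.\tag{7}$$

For the first identity, consider the operator $A\mapsto\int\langle A,R^TH_nR\rangle R^TH_nR\,dR$ on $E_i$. It is self-adjoint, has trace one, and commutes with the irreducible action of $O(N)$ on $E_i$. So it is the identity divided by $\dim E_i$.

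For the second, recall that $\int R^TMR\,dR=0$ for trace-free $M$. If $i=1$, then $k_n$ is constant and $M$ is trace-free. If $i=2$, then $R^TMR=M$ and $k_n$ has mean zero.

By (7), $D^2w_n(0)=2A$. Averaging (5) and (6), and using (7) once more, gives the inequality in (4). □

**Lemma 5** *Let $X$ be an invariant space contained in neither $\mathcal H_1$ nor $\mathcal H_2$. Let $A$ be a symmetric matrix, let $\varepsilon,\delta\in(0,1)$, and let $V$ be a neighbourhood of zero in $X$. There are an even $C^\infty$ function $b\in V$ with $D^2b(0)=2A$, and a function $\theta:(0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[\delta,1]$, such that*

$$|b(x)-b(0)-\theta(\|x\|)A[x]|\le\varepsilon\|x\|^2,\qquad0<\|x\|\le1.\tag{8}$$

*Proof* We may assume that $V$ is convex. Adding the sequences given by Lemma 4 for $\pi_1A$ and $\pi_2A$, we obtain even smooth $w_n\to0$ satisfying (4). Fix an integer $m>2K/\varepsilon$ and put $r_0=\delta$.

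For $j=1,\dots,m$ in turn, use the uniform convergence on $B_1$ to choose $n_j$ with $w_{n_j}\in V$ and

$$|w_{n_j}(x)-w_{n_j}(0)|\le\tfrac\varepsilon2\|x\|^2\qquad\text{if }r_{j-1}\le\|x\|\le1.$$

Then use Taylor's formula to choose $r_j\in(0,r_{j-1})$ with

$$|w_{n_j}(x)-w_{n_j}(0)-A[x]|\le\tfrac\varepsilon2\|x\|^2\qquad\text{if }\|x\|\le r_j.$$

Put $b=\frac1m\sum_jw_{n_j}$. Let $\theta=(j-1)/m$ on $[r_j,r_{j-1})$, $\theta=1$ on $(0,r_m)$, and $\theta=0$ on $[r_0,1]$. At a given $x$, the last two estimates cover all indices but at most one. The remaining index contributes at most $K\|x\|^2/m$. This proves (8). □

**Proposition 2** *Let $X$ be an invariant space contained in neither $\mathcal H_1$ nor $\mathcal H_2$. Then some $f\in X$ satisfies*

$$f'(0)=0,\qquad\underline f'^\ell_P(0;h)=2\quad\forall h\in S,\qquad\liminf_{x\to0}\frac{f(x)-f(0)}{\|x\|^2}=-\infty.\tag{9}$$

*Proof* Let $h_j=(\cos\frac1j,\sin\frac1j,0,\dots,0)$. Define symmetric matrices by $A_0=0$ and, for $j\ge1$,

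$$A_{2j-1}[x]=j^4\big(\|x\|^2-\langle x,h_j\rangle^2\big)-j\|x\|^2,\qquad A_{2j}=I.$$

Then $A_{2j-1}[h_j]=-j$. On the other hand, $A_{2j-1}[h]\to+\infty$ for each fixed $h\in S$. Indeed, $1-\langle h,h_j\rangle^2$ has a positive limit unless $h=\pm(1,0,\dots,0)$, and in that case it equals $\sin^2(1/j)$.

Fix a complete translation-invariant metric on $X$. For $k=1,2,\dots$, let $b_k$ and $\theta_k$ be given by Lemma 5 with $A=A_k-A_{k-1}$, $\varepsilon=2^{-k}$, $\delta=\delta_k$, and $V$ the ball of radius $2^{-k}$. We choose $\delta_k\downarrow0$ inductively so that

$$\theta_k=1\text{ on }(0,\delta_{k+1}],\qquad\delta_k(\|A_{k-1}\|+\|A_k\|)\le1/k.$$

The series $f=\sum b_k$ converges in $X$. Put $Q_t=\sum_k\theta_k(t)(A_k-A_{k-1})$. For $t\in[\delta_{k+1},\delta_k]$, the matrix $Q_t$ lies on the segment $[A_{k-1},A_k]$, and $Q_{\delta_{k+1}}=A_k$.

After division by $\|x\|^2$, the $k$th error in (8) is at most $2^{-k}$. It also tends to zero as $x\to0$, by Taylor's formula. Consequently, at the base point $0$,

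$$\sup_{h\in S}|f_t(h)-Q_t[h]|\to0\qquad\text{as }t\downarrow0.$$

Since $t\|Q_t\|\to0$, we get $f'(0)=0$. Since $\liminf_{t\downarrow0}Q_t[h]=1$ for each $h\in S$, we get the second assertion of (9). The points $x=\delta_{2j}h_j$ give the third. □

For (BZ) the quotients $f_t(h)$ must converge, so large quadratic forms cannot be used. We will use narrow dips instead. They are built from a rescaled limit of a function outside $\mathcal Z$.

**Lemma 6** *Let $X\not\subset\mathcal Z$ be an invariant space. There are a bounded continuous nonconstant function $F$ on $\mathbb R^N$, functions $v_n\to0$ in $X$, and positive numbers $r_n\to0$, such that $F_n(y)=v_n(r_ny)/r_n^2$ satisfies*

$$\sup_{\|y\|\le2/r_n}\frac{|F_n(y)-F(y)|}{1+\|y\|^2}\to0.\tag{10}$$

*Proof* Take $u\in X\setminus\mathcal Z$. After a translation, $e(u;x,r)$ is unbounded over the balls contained in $B_{1/2}$. The functions $u_n=u*\varphi_{1/n}$ are bounded in $X$. The numbers

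$$\Theta_n=\sup\{(1-\|x\|-r)^2e(u_n;x,r):B(x,r)\subset B_1\}$$

are finite because $u_n$ is smooth. They tend to infinity because $u_n\to u$ uniformly on $B_1$.

Choose $B(x_n,r_n)\subset B_1$ such that $d_n=1-\|x_n\|-r_n$ and $\lambda_n=e(u_n;x_n,r_n)$ satisfy $d_n^2\lambda_n\ge\Theta_n/2$. Then $\lambda_n\to\infty$. Since $\lambda_n\le K/r_n^2$, we also have $\rho_n:=d_n/(2r_n)\to\infty$ and $r_n\to0$.

Let $P_n$ attain the minimum defining $\lambda_n$, and put

$$U_n(y)=\frac{(u_n-P_n)(x_n+r_ny)}{\lambda_nr_n^2}.$$

Then $\max_{B_1}|U_n|=e(U_n;0,1)=1$. By the choice of the ball, $e(U_n;y,r)\le8$ whenever $B(y,r)\subset B_{\rho_n}$.

For fixed $R\ge1$ and large $n$, the function $U_n$ is within $8R^2$ of a polynomial of degree at most two on $B_R$. These polynomials are uniformly bounded on $B_1$, and hence on $B_R$. Lemma 2, rescaled, now allows us to pass to a subsequence converging locally uniformly to a function $U$. It satisfies $e(U;0,1)=1$, and $e(U;y,r)\le8$ for all balls.

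Consider the third difference

$$T_aU(y)=U(y+3a)-3U(y+2a)+3U(y+a)-U(y).$$

The operator $T_a$ annihilates polynomials of degree at most two, so $|T_aU|\le144\|a\|^2$. Suppose that $T_aU$ is constant for every $a$. Then all mollifications of $U$, and hence $U$ itself, are polynomials of degree at most three. This gives $e(U;0,r)=r\,e(U;0,1)=r$, which is impossible for $r>8$.

Fix $a$ for which $F=T_aU$ is nonconstant, and put $v_n=\lambda_n^{-1}(T_{r_na}u_n)(x_n+\cdot)$. Then $v_n\to0$ in $X$, and $F_n=T_aU_n\to F$ locally uniformly. For large $n$ we have $|F_n|\le144\|a\|^2$ on $B_{\rho_n/2}$. For $\rho_n/2\le\|y\|\le2/r_n$ we have

$$\frac{|F_n(y)|}{\|y\|^2}\le\frac K{\lambda_nr_n^2\rho_n^2}=\frac{4K}{\lambda_nd_n^2}\to0.$$

These facts give (10). □

For $\kappa>0$, a *$\kappa$-wave* will mean a function of the form $\int_S\psi(\xi)\cos(\kappa\langle\xi,y\rangle)\,d\sigma(\xi)$, where $\psi$ is smooth and $\sigma$ is the surface measure.

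**Lemma 7** *Let $\kappa>0$, $h\in S$ and $\varepsilon,\eta\in(0,1)$. There are $R\ge1$ and a $\kappa$-wave $H$ such that $H(Rh)-H(0)\le-3R^2$ and*

$$|H(y)-H(0)|\le\varepsilon\|y\|^2\qquad\text{outside the two balls }B(\pm Rh,\eta R).$$

*Proof* Let $W$ be a $\kappa$-wave whose density $\psi$ has integral $4$ and vanishes near $\pm h$. We use two standard facts on oscillatory integrals [14, Chap. VIII].

First, the Fourier transform of a smooth density on $S$ tends to zero at infinity when $N\ge2$. So $W(z)\to0$ as $\|z\|\to\infty$.

Second, an oscillatory integral decays faster than any power if its phase has no critical point on the support of the amplitude. The critical points of $\xi\mapsto\langle\xi,z\rangle$ on $S$ are $\pm z/\|z\|$. Hence there is $\gamma\in(0,1)$ such that $W$ and $D^2W$ are $O(R^{-3})$, uniformly on $B(Rh,\gamma R)$, as $R\to\infty$.

Put

$$H(y)=-R^2\big(W(Rh+y)+W(Rh-y)\big).$$

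This is a $\kappa$-wave by the addition formula for the cosine. As $R\to\infty$, we have $H(0)=O(1/R)$ and $H(Rh)/R^2\to-4$.

On $B_{\gamma R}$ we have $D^2H=O(1/R)$. Since $H$ is even, the required bound holds there for large $R$. Outside $B_{\gamma R}$ and the two excluded balls,

$$\frac{|H(y)-H(0)|}{\|y\|^2}\le\frac2{\gamma^2}\sup_{\|z\|\ge\eta R}|W(z)|+O(R^{-3}),$$

and the right-hand side tends to zero. □

**Lemma 8** *Let $X\not\subset\mathcal Z$ be an invariant space. Let $h\in S$, let $\varepsilon,\eta\in(0,1)$, and let $V$ be a neighbourhood of zero in $X$. There are an even $C^\infty$ function $b\in V$ and $s\in(0,\varepsilon)$ such that*

(i) *$b(sh)-b(0)\le-2s^2$;*

(ii) *$|b(x)-b(0)|\le\varepsilon\|x\|^2$ for $x\in B_1$ outside the balls $B(\pm sh,\eta s)$;*

(iii) *$|b(x)-b(0)|\le\varepsilon\|x\|$ for all $x\in B_1$.*

*Proof* Take $F,v_n,r_n$ from Lemma 6. A bounded nonconstant function is not a polynomial. Hence the support of the distribution $\widehat F$ contains a nonzero point, whose norm we call $\kappa$. Let $H$ and $R$ be given by Lemma 7, with $\varepsilon/2$ in place of $\varepsilon$.

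Let $Y$ be the Banach space of continuous functions $J$ with $J(y)=o(\|y\|^2)$ at infinity, normed by $\sup|J(y)|/(1+\|y\|^2)$. We claim that $H$ lies in the closed linear span of $\{F\circ g:g\in G\}$ in $Y$.

A functional on $Y$ is given by a finite measure $\nu$. If it annihilates this span, then $(F\circ O)*\nu=0$ for every $O\in O(N)$. We use Wiener's theorem in the form [12, Theorem 9.3]: if $k\in L^1$, $J\in L^\infty$ and $k*J=0$, then $\widehat k$ vanishes on the support of $\widehat J$. Taking for $k$ the convolution of $\nu$ with a Gaussian, we find that $\widehat\nu=0$ on $\kappa S$. Thus $\int H\,d\nu=0$, and the claim follows from the Hahn–Banach theorem.

Choose a smooth radial $\phi$, supported in $B_1$, with $\int\phi(z)\cos\langle\xi,z\rangle\,dz=1$ for $\xi\in\kappa S$. A suitable multiple of a narrow radial mollifier will do. Let $\Lambda J$ be the even part of $\phi*J$. Then $\Lambda H=H$, and for all $\rho\ge1$ and continuous $J$,

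$$\sup_{0<\|y\|\le\rho}\frac{|\Lambda J(y)-\Lambda J(0)|}{\|y\|^2}\le K_\phi\sup_{\|y\|\le\rho+1}\frac{|J(y)|}{1+\|y\|^2}.\tag{11}$$

For $\|y\|\le1$ this follows from Taylor's formula and evenness. For $\|y\|\ge1$ it is a direct estimate of the convolution.

By the claim, there is a finitely supported $\mu$ with $\|F_\mu-H\|_Y<\varepsilon/(4K_\phi)$. Put $J_n=\Lambda((F_n)_\mu)$. By (10) and (11), for large $n$,

$$|(J_n-H)(y)-(J_n-H)(0)|\le\tfrac\varepsilon2\|y\|^2,\qquad\|y\|\le1/r_n.\tag{12}$$

Set $b_n(x)=r_n^2J_n(x/r_n)$ and $s_n=r_nR$. If $\mu$ has masses $c_l$ at the isometries $y\mapsto O_ly+a_l$, then

$$b_n(x)=\frac12\sum_\pm\sum_lc_l\int\phi(z)\,v_n\big(O_l(\pm x-r_nz)+r_na_l\big)\,dz.$$

So $b_n\to0$ in $X$ by Lemma 1. For large $n$, Lemma 7 and (12) give (i) and (ii) for $b_n$ and $s_n$.

Finally, $H$ is even and has a bounded Hessian. Hence (12) gives $|b_n(x)-b_n(0)|\le K\|x\|^2$ on all of $B_1$. On the two excluded balls this is at most $2Ks_n\|x\|$. Since $s_n\to0$, (iii) also holds for large $n$. □

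**Proposition 3** *Let $X\not\subset\mathcal Z$ be an invariant space. There are $f\in X$ and a positive definite matrix $Q$ such that $f'(0)=0$ and $f''_P(0;h)=Q[h]$ for all $h\in S$, but $0$ is not a local minimizer of $f$.*

*Proof* Since $\mathcal H_1\subset\mathcal Z$, Lemma 4 provides an even smooth $q\in X$ with $D^2q(0)=2I$. Choose $h_k\in S$ and $\eta_k\in(0,1)$, $k\ge1$, so that no line through the origin meets two of the balls $B(h_k,\eta_k)$.

Let $b_k,s_k$ be given by Lemma 8 for $h_k$, $\eta_k$ and $\varepsilon_k=2^{-k-1}$. Take the neighbourhoods so small that $f=q+\sum b_k$ converges in $X$. Each $b_k$ has zero gradient at $0$, so (iii) and dominated convergence give $f'(0)=0$.

Fix $h\in S$. For all $k$ but at most one, the bound (ii) holds on the whole segment $[0,h]$. It also holds near $0$ for every $k$, so $|D^2b_k(0)[h]|\le2\varepsilon_k$. By dominated convergence,

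$$f''_P(0;h)=2+\sum_kD^2b_k(0)[h]\ge1.$$

This defines $Q$. On the other hand, (i) and (ii) give

$$\frac{f(s_kh_k)-f(0)}{s_k^2}\le1+o(1)-2+\sum_{l\ne k}\varepsilon_l\le-\frac12+o(1),$$

and $s_k\to0$. □

We can now state the two classifications.

**Theorem 4** *Let $X$ be an invariant space on $\mathbb R^N$, $N\ge2$. Then $X$ has property (P) if and only if $X\subset\mathcal H_1$ or $X\subset\mathcal H_2$. In that case the hypothesis of (P) characterizes the isolated minimizers of order 2 of every $f\in X$. Otherwise $X$ contains a function satisfying (9).*

*Proof* The hypothesis of (P) is equivalent to (3), and every isolated minimizer of order 2 satisfies (3). The rest follows from Propositions 1(a) and 2. □

**Theorem 5** *Let $X$ be an invariant space on $\mathbb R^N$, $N\ge2$. Then $X$ has property (BZ) if and only if $X\subset\mathcal Z$.*

*Proof* Combine Propositions 1(b) and 3. □

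## 3 Comparisons and examples

We first show that Theorem 2 cannot be improved among invariant spaces that do not depend on the choice of a scalar product. One stretching map is enough to force this.

**Corollary 1** *Let $L=\operatorname{diag}(2,1,\dots,1)$. Let $X$ be an invariant space such that $f\circ L\in X$ for every $f\in X$. Then $X$ has property (P) if and only if $X\subset C^{1,1}_{\rm loc}$.*

*Proof* Sufficiency is Theorem 2. Conversely, let $X$ have (P), and let $f\in X$. We apply Theorem 4 and use both $f$ and $f\circ L$. If $X\subset\mathcal H_1$, then $\Delta f$ and $\Delta f+3\partial_1^2f$ are locally bounded. If $X\subset\mathcal H_2$, then $\partial_1^2f-\partial_2^2f$ and $4\partial_1^2f-\partial_2^2f$ are locally bounded.

In both cases $\partial_1^2f\in L^\infty_{\rm loc}$ for all $f\in X$. Rotations give the same for every direction, and polarization gives $D^2f\in L^\infty_{\rm loc}$. □

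For instance, $W^{3,N}_{\rm loc}$ is contained in $\mathcal Z$ by the Sobolev–Poincaré inequality, but not in $C^{1,1}_{\rm loc}$. It has (BZ) and lacks (P). The spaces $W^{2,p}_{\rm loc}$ with $N/2<p<\infty$ contain $\|x\|^{2-\epsilon}\notin\mathcal Z$ for small $\epsilon>0$, so they have neither property.

The linear bound in the definition of ℓ-stability is also sharp.

**Corollary 2** *Let $\omega$ be a continuous, increasing, concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. For $N\ge2$, Theorem 3 becomes false if $\|y-x\|$ is replaced by $\omega(\|y-x\|)$ in (1), even for $C^1$ functions.*

*Proof* Let $X$ consist of the $C^1$ functions whose gradients have modulus of continuity $O(\omega)$ on each ball. It satisfies the assumptions of Corollary 1. It contains $\int_0^{x_1}\omega(|s|)\,ds$, which is not $C^{1,1}$ near $0$. So $X$ lacks (P), and by Theorem 4 it contains a function satisfying (9). □

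The next two examples share one computation. Put $s=\ln\ln(1/\|x\|)$ for small $x\neq0$. Let $A(s)$ be a smooth symmetric matrix function which, together with its first two derivatives, grows at most polynomially. Define

$$f(x)=A(s)[x],\qquad f(0)=0,$$

and multiply by a smooth cut-off function equal to $1$ near $0$. Since $\|x\|\|\nabla s\|+\|x\|^2\|D^2s\|=O(e^{-s})$, the function $f$ is $C^1$, $f'(0)=0$, and

$$D^2f(x)=2A(s)+o(1)\qquad\text{as }x\to0.\tag{13}$$

This pointwise Hessian is also the distributional one.

*Example 1* Take $A(s)=(1+s\sin^2s)I$. By (13), $f\in\mathcal H_2\setminus\mathcal H_1$. We have $\underline f'^\ell_P(0;h)=2$ on $S$, so Theorem 4 shows that $0$ is an isolated minimizer of order 2. The quotient $f(x)/\|x\|^2$ is unbounded near $0$. Hence $f$ is not ℓ-stable at $0$, and Theorems 1–3 do not apply.

Similarly, $s\,x_1x_2$ gives an element of $\mathcal H_1\setminus\mathcal H_2$. Neither space contains the other. Thus there are exactly two maximal invariant spaces with property (P), and no largest one.

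*Example 2* We exhibit a counterexample in $\mathcal H_1+\mathcal H_2$. Let $u(s)=(\cos\frac1s,\sin\frac1s,0,\dots,0)$ and

$$A(s)[x]=s^4\big(\|x\|^2-\langle x,u(s)\rangle^2\big)-\|x\|^2.$$

By (13), the splitting $A=\pi_2A+\pi_1A$ writes $f$ as the sum of an element of $\mathcal H_1$ and an element of $\mathcal H_2$. As in Proposition 2, $A(s)[h]\to+\infty$ for each $h\in S$, so (3) holds at $0$. Integrating (13) along segments even gives

$$\lim_{y\to0,\ t\downarrow0}\frac{\langle\nabla f(y+th)-\nabla f(y),h\rangle}t=+\infty,\qquad\forall h\in S.$$

So $f$ also satisfies the stronger inequality that Cominetti and Correa [5, Proposition 5.2] use for $C^{1,1}$ functions. Nevertheless, $f(x)=-\|x\|^2$ along the curve $x=\|x\|u(s)$.

We close by comparing Theorems 3 and 4. Neither contains the other. Theorem 3 assumes regularity at one point only, while Theorem 4 covers functions that are not ℓ-stable, as in Example 1. For $f\in\mathcal H_1$, the proof of Proposition 1(a) shows that condition (3) itself forces ℓ-stability at $x$, so (1) need not be checked.

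Our classification does not cover nonlinear classes or classes tied to a single point. It also needs rotations. The functions

$$g(x_1)+\sum_{j\ge2}(c\,x_j^2+a_jx_j),\qquad g\in C^1(\mathbb R),\quad c,a_j\in\mathbb R,$$

form a closed translation-invariant subspace of $C^1(\mathbb R^N)$ that is not contained in $\mathcal Z$. Testing along the coordinate axes shows that it has property (P).
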